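# A SHORT PROOF OF A GLOBAL OPTIMALITY CONDITION FOR LIPSCHITZ FUNCTIONS ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseini gave a first-order condition on a level set which guarantees a global minimum of a locally Lipschitz function over a closed convex subset of a complete Riemannian manifold. We prove this theorem by applying the intermediate value theorem along one short geodesic, without a variational principle or a multiplier rule. The argument needs neither completeness nor closedness. It also shows that, under the same qualification condition, a feasible point is a global minimizer exactly when every feasible point with the same value is Clarke stationary.

*Key words and phrases.* Global optimality, level set, Clarke subdifferential, geodesic convexity.

## 1. INTRODUCTION

For a nonconvex problem, a first-order condition at a single point does not in general certify a global optimum. It may do so when it holds on an entire level set. Criteria of this kind go back to Strekalovskii [10], who considered the maximization of convex functions. Hiriart-Urruty and Ledyaev [6] treated convex and tangentially convex functions; see also [3]. For locally Lipschitz functions on linear spaces, see Dutta [4] and Georgiev, Chinchuluun and Pardalos [5].

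Clarke's calculus is also available on Riemannian manifolds [8, 9], and Hosseini used it to obtain the following criterion [7, Theorem 3.3]. Let $f$ be locally Lipschitz on a complete finite-dimensional Riemannian manifold $M$, let $C\subset M$ be closed and convex, and let $z\in C$. If

$$\partial f(y)\cap N_C(y)=\emptyset\quad\text{and}\quad -\partial f(y)\subset N_C(y) \tag{1}$$

at every $y\in C$ with $f(y)=f(z)$, then $z$ minimizes $f$ over $C$.

The proof in [7], which is the only one we know of, applies Ekeland's principle to a squared distance function. It then applies a nonsmooth Lagrange multiplier rule to the perturbed problem, expands the result using the sum rule and the subdifferential of the distance, and excludes three cases for the multipliers.

Our proof has no auxiliary optimization problem and uses none of these tools. The second condition in (1) prevents a geodesic in $C$ from crossing the level set with positive slope. The first provides a geodesic in $C$ that leaves the level set with positive slope. If $z$ is not optimal, we can move the starting point of such a geodesic slightly below the level, and this produces a forbidden crossing.

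Crossing the level set along a geodesic is also the device used for convex functions in [7, Theorem 3.4], the Riemannian counterpart of the criterion in [6]. There the sign of the slope comes from the convexity of the function. Here it comes from the stability of ascent directions under perturbation.

The argument does not require $M$ to be complete or $C$ to be closed. It also uses only one element of $-\partial f(y)$ lying in $N_C(y)$, and this weaker requirement is necessary for a minimum. We make no claim of priority for that refinement in linear spaces.

## 2. PRELIMINARIES

Everything in this section is standard. Throughout, $M$ is a finite-dimensional Riemannian manifold, not necessarily complete, and $f:M\to\mathbb R$ is locally Lipschitz.

Every point of $M$ has a *totally normal neighborhood* $W$: any $a,b\in W$ are joined by exactly one minimizing geodesic $\gamma_{a,b}:[0,1]\to M$, and $\gamma_{a,b}(t)$ is smooth in $(a,b,t)$; see [2, Chapter 3, Theorem 3.7 and Remark 3.8].

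We call $C\subset M$ *convex* if any two of its points are joined by a minimizing geodesic of $M$ lying in $C$. This covers the sets in [7], where the joining geodesic is taken to be the unique minimal one. A convex set is connected, and it contains $\gamma_{a,b}$ whenever $a,b\in C\cap W$.

The next two definitions are written in a chart around $x$ and do not depend on the chart; see [8].

**Definition 2.1** (Clarke subdifferential). For $v\in T_xM$, put

$$f^\circ(x;v)=\limsup_{x'\to x,\ t\downarrow0}\frac{f(x'+tv)-f(x')}{t}.$$

The subdifferential $\partial f(x)$ is the nonempty compact convex subset of $T_xM$ with support function $f^\circ(x;\cdot)$.

Using geodesics in place of coordinate segments, as in [7], changes the numerator by $O(t^2)$ and so gives the same $f^\circ$. The function $f^\circ$ is upper semicontinuous in $(x,v)$, and $\partial(-f)=-\partial f$; see [1, Propositions 2.1.1 and 2.3.1].

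We call $v\in T_xM$ an *ascent direction* if $\langle\xi,v\rangle>0$ for all $\xi\in\partial f(x)$, that is, if $(-f)^\circ(x;v)<0$. By upper semicontinuity, **the ascent directions form an open subset of $TM$**. Positive multiples of an ascent direction $v$ are again ascent directions. Moreover, Definition 2.1 in the chart $\exp_x^{-1}$ gives $f(\exp_x(tv))>f(x)$ for all small $t>0$.

**Definition 2.2** (Tangent and normal cones). Let $x\in C$. The Clarke tangent cone $T_C(x)$ consists of the vectors $v$ such that, whenever $x_k\to x$ in $C$ and $t_k\downarrow0$, there are $c_k\in C$ with $(c_k-x_k)/t_k\to v$. The normal cone is its polar,

$$N_C(x)=\{\eta\in T_xM:\ \langle\eta,v\rangle\le0\ \text{ for all } v\in T_C(x)\}.$$

The cone $T_C(x)$ is closed and convex [1, Section 2.4], so it is in turn the polar of $N_C(x)$.

We call $v\in T_xM$ a *feasible direction* if $\exp_x(tv)\in C$ for all small $t\ge0$. The following familiar fact is taken as known in [7], in its polar form. We include the verification.

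**Lemma 2.3.** *If $C$ is convex and $x\in C$, then $T_C(x)$ is the closure of the set of feasible directions at $x$.*

*Proof.* Use the chart $\exp_x^{-1}$ and a totally normal neighborhood $W$ of $x$. Taking $x_k=x$ in Definition 2.2 writes each $v\in T_C(x)$ as a limit of the feasible directions $t_k^{-1}\exp_x^{-1}(c_k)$. Conversely, a feasible direction is a positive multiple of $\gamma_{x,c}'(0)$ for some $c\in C\cap W$. Given $x_k$ and $t_k$, the points $c_k=\gamma_{x_k,c}(t_k)$ lie in $C$ for large $k$, and smoothness gives $(c_k-x_k)/t_k\to\gamma_{x,c}'(0)$. □

## 3. MAIN RESULTS

Since $\partial f(y)$ is nonempty, (1) implies conditions (2) and (3) below. The next theorem therefore contains [7, Theorem 3.3].

**Theorem 3.1 (Level set criterion for a global minimum).** *Let $f:M\to\mathbb R$ be locally Lipschitz, let $C\subset M$ be convex, and let $z\in C$. Put $L=\{y\in C: f(y)=f(z)\}$, and suppose that*

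$$\partial f(y)\cap N_C(y)=\emptyset\qquad\text{for all } y\in L, \tag{2}$$

$$(-\partial f(y))\cap N_C(y)\ne\emptyset\qquad\text{for all } y\in L. \tag{3}$$

*Then $z$ is a global minimizer of $f$ on $C$.*

*Proof.* Suppose that $U=\{u\in C:f(u)<f(z)\}$ is nonempty. It is a proper open subset of the connected space $C$, so it is not closed in $C$. Hence some $y\in L$ is a limit of points of $U$. Let $W$ be a totally normal neighborhood of $y$.

By (2), the compact convex set $\partial f(y)$ can be strictly separated from the closed convex cone $N_C(y)$. Thus there is $w\in T_yM$ with

$$\langle\xi,w\rangle>0\ge\langle\eta,w\rangle\qquad\text{for all }\xi\in\partial f(y),\ \eta\in N_C(y).$$

So $w$ is an ascent direction in $T_C(y)$. By openness and Lemma 2.3, we may take $w$ to be feasible. Fix $\varepsilon>0$ so small that $c=\exp_y(\varepsilon w)$ lies in $C\cap W$, that $f(c)>f(z)$, and that every velocity of $\gamma_{y,c}(t)=\exp_y(t\varepsilon w)$, $0\le t\le1$, is an ascent direction.

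Now take $u\in U\cap W$ close to $y$. The geodesic $\sigma=\gamma_{u,c}$ lies in $C$. By openness and the compactness of $[0,1]$, all its velocities are still ascent directions. Since $f(u)<f(z)<f(c)$, there is $s\in(0,1)$ with $x=\sigma(s)\in L$. By (3), some $\xi\in\partial f(x)$ satisfies $-\xi\in N_C(x)$. The backward direction $-\sigma'(s)$ is feasible at $x$, so Lemma 2.3 gives $\langle\xi,\sigma'(s)\rangle\le0$. This is impossible, because $\sigma'(s)$ is an ascent direction. □

Condition (3) says that $0\in\partial f(y)+N_C(y)$, which is Clarke stationarity at $y$. This gives a converse.

**Corollary 3.2 (Characterization of a global minimum).** *Let $f$ be locally Lipschitz, let $C$ be convex, and let $z\in C$ satisfy (2). Then $z$ is a global minimizer of $f$ on $C$ if and only if (3) holds.*

*Proof.* Sufficiency is Theorem 3.1. If $z$ is a global minimizer, so is every $y\in L$. At any minimizer $y$ of a locally Lipschitz function over a set $C$, one has $0\in\partial f(y)+N_C(y)$; this is [1, Corollary to Proposition 2.4.3], read in a chart. □

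**Example 3.3.** The inclusion in (1) is not necessary for a minimum, even under (2). In $\mathbb R^2$, take

$$C=\{x:x_2\ge0\},\qquad f(x)=|x_1|+x_2,\qquad z=0.$$

Then $L=\{0\}$, $\partial f(0)=[-1,1]\times\{1\}$ and $N_C(0)=\{0\}\times(-\infty,0]$. Conditions (2) and (3) hold, but $-\partial f(0)\not\subset N_C(0)$.

On the other hand, (2) cannot be dropped from Theorem 3.1, as $f(x)=x^3$ on $C=\mathbb R$ with $z=0$ shows.

We finish by recovering [7, Theorem 3.5], which is proved there by a second use of Ekeland's principle and multipliers. The function $f$ is *regular* if

$$f'(x;v)=\lim_{t\downarrow0}\frac{f(\exp_x(tv))-f(x)}{t}$$

exists and equals $f^\circ(x;v)$ for all $x$ and $v$.

**Theorem 3.4 (Characterization of a global maximum of a regular function).** *Let $f$ be locally Lipschitz and regular, let $C$ be convex, let $z\in C$, and put $L=\{y\in C:f(y)=f(z)\}$. Suppose that each $y\in L$ has a feasible direction $v_y$ with $f'(y;v_y)<0$. Then $z$ is a global maximizer of $f$ on $C$ if and only if $\partial f(y)\subset N_C(y)$ for all $y\in L$.*

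*Proof.* Let $z$ be a global maximizer, $y\in L$ and $\xi\in\partial f(y)$. For every feasible direction $v$ at $y$, we have $\langle\xi,v\rangle\le f'(y;v)\le0$. Hence $\xi\in N_C(y)$ by Lemma 2.3.

Conversely, the inclusion gives (3) for $-f$. For $y\in L$ and $\xi\in\partial f(y)$, we have $\langle-\xi,v_y\rangle\ge-f'(y;v_y)>0$, so $-\xi\notin N_C(y)$. This is (2) for $-f$, and Theorem 3.1 applies. □
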